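\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\Sh{{\rm Sh}}

\title{Thermodynamic semirings and two tosses of a coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A continuous concave information measure deforms the addition of a
characteristic one semifield with real powers, provided the defining sums exist.
Marcolli and Thorngren, building on work of Connes and Consani, showed that at
positive temperature the semiring laws for this addition are equivalent to
axioms on the information measure, and that these axioms single out the
multiples of the Shannon entropy. We give a short self-contained proof. The
appeal to Khinchin's uniqueness theorem is replaced by two substitutions in the
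associativity axiom, which show that the uniform distance $M$ from the
information measure to a suitable multiple of the Shannon entropy satisfies
$M\leq 7M/8$. This step needs only boundedness and associativity.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Entropy entered geometry in characteristic one through the work of Connes and
Consani \cite{CC}, \cite{Co}. They transported the formula for the sum of two
Teichm\"uller representatives to idempotent semirings, and found that its
coefficients have to be exponentials of the Shannon entropy. Marcolli and
Thorngren \cite{MT} allowed other information measures in the same formula and
called the resulting structures thermodynamic semirings. Their central result
matches each semiring law with an axiom on the information measure, and shows
that only the Shannon entropy, up to scale, satisfies them all.

\smallskip

Our aim is a simpler proof of this result. The two facts about sums that we need
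are in \S\ref{prelimSec}. The new argument, which determines the bounded
solutions of the associativity axiom, is in \S\ref{axiomSec} and can be read
independently of \S\ref{prelimSec}. We complete the proof in \S\ref{thermoSec}.
In \S\ref{treeSec} we add a brief proof of the guessing tree formula of
\cite{MT}, and in \S\ref{furtherSec} a quantitative form of the uniqueness
argument.

\subsection{Witt sums and the Shannon entropy}

Let $K$ be a commutative semifield with $1+1=1$, ordered by
$x\leq y \Leftrightarrow x+y=y$. A sum in $K$, finite or not, means a least
upper bound. As in \cite[\S 2]{MT}, we assume that $K$ has {\em real powers}:
the multiplicative group $K^\times$ is a real vector space under $x\mapsto x^t$,
and these maps preserve the order for $t>0$. We put $0^0=1$, and $0^t=0$ for
$t>0$.

Fix $\rho>1$ in $K$. To a function $S:[0,1]\to\R$ one associates the operation
\begin{equation}\label{oplus}
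 x\oplus y=\sum_{p\in[0,1]\cap\Q}\rho^{S(p)}\,x^p\,y^{1-p}.
\end{equation}
The basic example is $K=\R_{\geq0}^{\max,*}$ with $\rho=e^T$, where $T>0$ is the
temperature. After applying $-\log$, this is the operation
$\inf_p\,(px+(1-p)y-TS(p))$ on $\R^{\min,+}\cup\{\infty\}$.

The function $S$ is called {\em associative} if
\begin{equation}\label{assoc}
 S(p_1)+(1-p_1)\,S\Big(\frac{p_2}{1-p_1}\Big)
 =S(p_1+p_2)+(p_1+p_2)\,S\Big(\frac{p_1}{p_1+p_2}\Big)
\end{equation}
whenever $p_1,p_2>0$ and $p_1+p_2<1$. We write
$\Sh(p)=-p\log p-(1-p)\log(1-p)$. The following statement combines Theorems 2.5,
3.1 and 4.2 of \cite{MT}.

\begin{thm}\label{mainthm}
Let $K$ and $\rho>1$ be as above. Let $S:[0,1]\to\R$ be continuous and concave,
and suppose that the sums \eqref{oplus} exist in $K$.
\begin{enumerate}
\item The operation $\oplus$ is commutative iff $S(p)=S(1-p)$ for all $p$.
\item One has $0\oplus x=x$ for all $x$ iff $S(0)=0$.
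\item One has $x\oplus 0=x$ for all $x$ iff $S(1)=0$.
\item The operation $\oplus$ is associative iff $S$ is associative.
\item The function $S$ is associative iff $S=C\,\Sh$ for some $C\geq0$.
\end{enumerate}
In particular, all four laws hold exactly when $S=C\,\Sh$ with $C\geq 0$.
\end{thm}

The hypothesis on $S$ is the standing one of \cite[\S 2.3]{MT}, where $S$ is
concave and closed. Such a function, given on $[0,1]$ or on its rational points,
is the restriction of a continuous concave function on $[0,1]$. The value $C=0$
gives the undeformed addition.

The wording of \cite[Theorem 4.2]{MT} mentions neither concavity nor $T>0$, but
neither can be omitted. The concave function $p-p^3$ with $T\leq0$, and the
function $p^3-p$ with $T>0$, both give $x\oplus y=\min(x,y)$ on
$\R^{\min,+}\cup\{\infty\}$. This operation is commutative, although the two
functions are not symmetric.

\subsection{Earlier proofs}

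The difficulty lies in part (5). For symmetric $S$, equation \eqref{assoc} is
the classical fundamental equation of information, whose literature is surveyed
in \cite{GM}. There are three standard ways to solve it.

The first, that of Shannon, Khinchin \cite{Kh} and Faddeev \cite{Fa}, works with
entropies in any number of variables; see also \cite[\S 2.5]{Le}. The grouping
rule makes the entropy of the uniform distribution an additive arithmetic
function. One identifies this function with a logarithm, computes $S$ at
rational points, and passes to the limit. The proof in \cite{MT} constructs the
$n$-ary entropies, establishes their symmetry, grouping rule and concavity, and
then quotes Khinchin's theorem. Connes \cite[\S 5]{Co} also goes through $n$-ary
entropies. His result concerns semiring-valued coefficients on the rationals
under a positivity hypothesis, and we do not reprove it.

The second way, due to Tverberg \cite{Tv}, integrates the equation to gain
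smoothness and then differentiates it to get a differential equation. The third
starts from the general solution, which rests on the structure of cocycles
\cite{JKT}, and then extracts the regular solutions. This is how Maksa \cite{Ma}
shortened the proof of Diderrich's theorem \cite{Di} that boundedness suffices.

\smallskip

The proof below has none of these steps. It uses two instances of \eqref{assoc}
and the triangle inequality. The closest idea we know of comes from randomness
extraction. Peres \cite{Pe} showed that the rate of the iterated von Neumann
procedure tends to the entropy by means of a fixed point equation, obtained by
decomposing two tosses of a coin; see also \cite{Pa}. We decompose the two
tosses differently, so that the equation becomes a strict contraction in the
uniform norm. We have not found this proof of uniqueness in the literature.
Parts (1)--(4) follow the Legendre transform approach of \cite{MT}.

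\section{Preliminary notions}\label{prelimSec}

\subsection{Frobenius and sums}

The first fact lets us expand nested sums.

\begin{lem}\label{frob}
For $c\in K$ and $t\geq0$, the map $u\mapsto c\,u^t$ commutes with every
nonempty sum that exists in $K$.
\end{lem}

\begin{proof}
If $c=0$ or $t=0$, the map is constant. Otherwise it is an automorphism of the
ordered set $K$, with inverse $u\mapsto(u/c)^{1/t}$.
\end{proof}

\subsection{Legendre transform}

Let $\Delta_n\subset\R^n$ be the simplex of probability vectors. For
$f:\Delta_n\to\R$ and $x\in K^n$ we set, whenever the sum exists,
\begin{equation}\label{Ldef}
 Lf(x)=\sum_{p\in\Delta_n\cap\Q^n}\rho^{f(p)}\,x_1^{p_1}\cdots x_n^{p_n}.
\end{equation}
The second fact is the usual supporting hyperplane argument.

\begin{lem}\label{legendre}
Let $f,g:\Delta_n\to\R$ be continuous and concave. If $Lf$ and $Lg$ exist and
agree on $K^n$, then $f=g$.
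\end{lem}

\begin{proof}
Let $p$ be a rational point in the relative interior of $\Delta_n$. Since $g$ is
concave, there is $t\in\R^n$ with $g(r)\leq\sum_i t_ir_i$ for all
$r\in\Delta_n$, and with equality at $r=p$. For $x_i=\rho^{-t_i}$, every term of
$Lg(x)$ is at most $1$. Thus
\[ \rho^{f(p)-g(p)}\leq Lf(x)=Lg(x)\leq 1, \]
and $\rho>1$ gives $f(p)\leq g(p)$. Now exchange $f$ and $g$ and use continuity.
\end{proof}

\section{The associativity axiom for entropy functions}\label{axiomSec}

As is customary (see \cite[\S 2.1]{GM}), we pass to the homogeneous function
\[ H(a,b)=(a+b)\,S\Big(\frac{a}{a+b}\Big). \]
Then \eqref{assoc} reads
\begin{equation}\label{cocycle}
 H(a,b+c)+H(b,c)=H(a+b,c)+H(a,b)\qquad(a,b,c>0).
\end{equation}

\begin{thm}\label{unique}
A bounded function $S:(0,1)\to\R$ is associative if and only if it is a real
multiple of $\Sh$.
\end{thm}

\begin{proof}
For $S=\Sh$ we have $H(a,b)=\varphi(a+b)-\varphi(a)-\varphi(b)$ with
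$\varphi(t)=t\log t$, and \eqref{cocycle} follows.

Conversely, let $S$ be bounded and associative. After subtracting a multiple of
$\Sh$ we may assume that $S(1/2)=0$. With $M=\sup|S|$ we then have
\[ H(a,a)=0,\qquad |H(a,b)|\leq(a+b)M. \]
Let $0<p<1$ and $q=1-p$, so that $p^2+pq=p$, $pq+q^2=q$ and $p+pq=1-q^2$.
Equation \eqref{cocycle} at the triples $(p,pq,q^2)$ and $(p^2,pq,pq)$ gives
\begin{align*}
 S(p)+q\,S(p)&=H(1-q^2,q^2)+H(p,pq),\\
 H(p^2,2pq)&=H(p,pq)+p\,S(p).
\end{align*}
Eliminating $H(p,pq)$, we obtain
\begin{equation}\label{twotoss}
 2\,S(p)=H(1-q^2,q^2)+H(p^2,2pq).
\end{equation}
Since $p^2+2pq=1-q^2$, it follows that $2|S(p)|\leq(2-q^2)M$. Hence
\[ |S(p)|\leq\tfrac78M\qquad\text{for } p\leq\tfrac12 . \]
The same bound applies to the function $p\mapsto S(1-p)$, which is also
associative, as one sees by exchanging $a$ and $c$ in \eqref{cocycle}. Therefore
$M\leq\frac78M$, and $M=0$.
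\end{proof}

Identity \eqref{twotoss} describes a guessing game. Toss twice a coin that shows
heads with probability $p$. Asking about each toss in turn yields the
information $2S(p)$. Alternatively, ask whether both tosses were tails and, if
not, whether both were heads. These two questions give the right hand side of
\eqref{twotoss}. All that can remain unknown is the order of a head and a tail.
This is a fair coin, which carries no information in our normalization. If tails
is at least as likely as heads, the second strategy asks on average at most
$7/4$ questions that count, against $2$ for the first.

Peres's decomposition begins by asking whether the tosses agree. The
corresponding average is then $1+p^2+q^2$, which is not bounded away from $2$.

\section{Thermodynamic semirings}\label{thermoSec}

Now let $S$ be continuous and concave on $[0,1]$. Define $H$ on the closed
quadrant by the same formula as before, with $H(0,0)=0$. We need one standard
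observation in order to apply Lemma \ref{legendre}.

\begin{lem}\label{concave}
The function $H$ is continuous and concave on $\R_{\geq0}^2$.
\end{lem}

\begin{proof}
Continuity is in question only at the origin, where it holds because $S$ is
bounded. If $m=a+b$ and $m'=a'+b'$ are positive, then $(a+a')/(m+m')$ is the
mean of $a/m$ and $a'/m'$ with weights proportional to $m$ and $m'$. Concavity
of $S$ gives $H(a+a',b+b')\geq H(a,b)+H(a',b')$, and this is trivial if $m$ or
$m'$ is zero. Since $H$ is homogeneous of degree one, it is concave.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
(1) As functions of $(x,y)$, the sums $x\oplus y$ and $y\oplus x$ are the
transforms \eqref{Ldef} of $S(p_1)$ and $S(p_2)$ on $\Delta_2$. Apply Lemma
\ref{legendre}.

\smallskip

(2), (3) We have $0\oplus x=\rho^{S(0)}x$ and $x\oplus0=\rho^{S(1)}x$.

\smallskip

(4) By Lemma \ref{frob}, with $s$ and $t$ running over $[0,1]\cap\Q$,
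\begin{align*}
 x\oplus(y\oplus z)&=\sum_{s,t}\rho^{S(s)+(1-s)S(t)}\,
     x^{s}\,y^{(1-s)t}\,z^{(1-s)(1-t)},\\
 (x\oplus y)\oplus z&=\sum_{s,t}\rho^{S(s)+sS(t)}\,
     x^{st}\,y^{s(1-t)}\,z^{1-s}.
\end{align*}
In each line the exponents $(a,b,c)$ of $(x,y,z)$ run over all of
$\Delta_3\cap\Q^3$, and repeated terms do not affect a least upper bound. The
exponents of $\rho$ are, respectively,
\[ f(a,b,c)=H(a,b+c)+H(b,c),\qquad g(a,b,c)=H(a+b,c)+H(a,b). \]
So $\oplus$ is associative iff $Lf=Lg$. The functions $f$ and $g$ are continuous
and concave by Lemma \ref{concave}, so by Lemma \ref{legendre} this holds iff
$f=g$ on $\Delta_3$. By homogeneity and continuity, the last condition is
equivalent to \eqref{cocycle}.

\smallskip

(5) A continuous function on $[0,1]$ is bounded. By Theorem \ref{unique}, $S$ is
associative iff $S=C\,\Sh$ on $(0,1)$ for some real $C$. Continuity extends the
equality to the endpoints, and concavity forces $C\geq0$.
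\end{proof}

\section{Guessing trees}\label{treeSec}

The expansion in part (4) extends to any bracketing. This is the guessing tree
formula of \cite[\S\S 10.2--10.3]{MT}. We use the same change of variables as
that paper, but make it at all vertices at once.

\smallskip

Let ${\bf T}$ be a planar rooted tree with leaves labelled $1,\dots,n$, in which
each internal vertex $v$ has $m(v)\geq2$ children. For each arity $m$ that
occurs, let $S_m:\Delta_m\to\R$ be a function for which $LS_m$ exists on $K^m$.
Place $x_i$ at leaf $i$ and apply $LS_{m(v)}$ at each internal vertex $v$. We
write ${\bf T}(x)$ for the value at the root.

For $p\in\Delta_n$, let $P_v$ be the total probability of the leaves descending
from $v$. The information gained by the guessing strategy ${\bf T}$ is
\[ S_{\bf T}(p)=\sum_v P_v\,
   S_{m(v)}\big((P_w/P_v)_{w\text{ child of }v}\big), \]
an ordinary real sum over the internal vertices with $P_v>0$.

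\begin{thm}\label{tree}
With these assumptions, ${\bf T}(x)=LS_{\bf T}(x)$ for all $x\in K^n$.
\end{thm}

\begin{proof}
Expand ${\bf T}(x)$ by Lemma \ref{frob}, one factor at a time. There is one term
for each choice of rational probability vectors $r^v$ on the children of the
internal vertices $v$. If $Q_v$ is the product of the chosen probabilities along
the path from the root to $v$, this term is
\[ \prod_v\rho^{\,Q_vS_{m(v)}(r^v)}\ \prod_{i=1}^n x_i^{Q_i}. \]
The root has $Q=1$, and $Q_v$ is the sum of the $Q_w$ over the children $w$ of
$v$. So $p=(Q_1,\dots,Q_n)$ lies in $\Delta_n$, we have $Q_v=P_v$, and
$r^v=(P_w/P_v)_w$ whenever $P_v>0$. The term is therefore
$\rho^{S_{\bf T}(p)}\prod_ix_i^{p_i}$. Every rational $p\in\Delta_n$ occurs:
define $r^v$ by this last formula when $P_v>0$, and arbitrarily otherwise.
\end{proof}

The proof is unchanged if real weights replace rational ones in \eqref{Ldef}.
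Over $\R^{\min,+}\cup\{\infty\}$ the result then takes the form used in
\cite{MT},
\[ {\bf T}(x)=\inf_{p\in\Delta_n}\Big(\sum_ip_ix_i-T\,S_{\bf T}(p)\Big). \]

\section{Further perspectives}\label{furtherSec}

Because the proof of Theorem \ref{unique} is a contraction estimate, it
tolerates errors in the associativity axiom.

\begin{prop}
Let $S:(0,1)\to\R$ be bounded, and suppose that the two sides of \eqref{assoc}
always differ by at most $\varepsilon$. Then $|S-C\,\Sh|\leq7\varepsilon$ on
$(0,1)$, where $C=S(1/2)/\log2$.
\end{prop}

\begin{proof}
Subtract $C\,\Sh$ from $S$ and put $M=\sup|S|$. The error in \eqref{cocycle} is
at most $(a+b+c)\,\varepsilon$. The two triples in the proof of Theorem
\ref{unique} have sums $1$ and $1-q^2$, so
$2|S(p)|\leq(2-q^2)(M+\varepsilon)$. The same holds for $p\mapsto S(1-p)$. Hence
$M\leq\frac78(M+\varepsilon)$, that is, $M\leq7\varepsilon$.
\end{proof}

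Boundedness cannot be dropped from Theorem \ref{unique}. It cannot even be
replaced by nonnegativity, by an example of Dar\'oczy and Maksa built from a
nonzero derivation of $\R$ (see \cite[\S 2.1]{GM}). Our method says nothing
about unbounded approximate solutions.

\end{document}
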